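# Adaptive Target Profit Maximization Is Harder than 1/2: A Tight $6\sqrt2-8$ Threshold under Rare Deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In target profit maximization (TPM), seeds are chosen from a set $T$ of nonnegative expected profit, and the objective is a submodular revenue minus the seeding cost. Without feedback, randomized double greedy is a $1/2$-approximation. Huang et al. introduced the adaptive problem and stated a $1/3$ guarantee for an adaptive double greedy policy. We give a counterexample to that guarantee and show that adaptivity lowers the approximation threshold itself.

Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then no polynomial-time policy beats $6\sqrt2-8\approx0.4853$ for oracle-given submodular profits with independent target states, and none reaches $1/2$ on explicit independent cascade networks. The first bound is tight when deviations are rare. If, for each target, that target and those interacting with it leave their default states with total probability at most $\delta$, our policy achieves $6\sqrt2-8-2\delta$, whereas the hardness holds for every $\delta>0$. Finally, for arbitrary independent cascade networks with a spread oracle, we determine under the same assumptions the optimal ratio as a function of the overlap between the targets' cascades.

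## I. Introduction

An advertiser who pays users to start word-of-mouth cascades wants to maximize the resulting revenue minus the payments. This profit is submodular but can be negative, so approximation guarantees need an assumption. The usual one is that seeding all available users does not lose money in expectation. Under it, the double greedy algorithms of Buchbinder et al. [2] achieve $1/3$ deterministically and $1/2$ with randomization [3]. For general submodular profits, $1/2$ is optimal [4].

Huang et al. [1] proposed *adaptive target profit maximization*. Here the advertiser observes each cascade before choosing the next seed and is compared with the best policy that does the same. Their approach presumes that the theory of double greedy survives this change. If it did, one would expect the optimal adaptive ratio to be $1/2$ as well.

We show that it does not. Suppose that one target, with tiny probability, takes over a large audience of another. Seeding the first target earlier lets the advertiser avoid a large wasted payment. The saving can be comparable to the whole profit, however unlikely the event is. An adaptive policy must therefore choose an order as well as a set, and the two tasks together are harder than either one alone.

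Our contributions are as follows. All hardness results assume the Unique Games Conjecture (UGC) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

- **A barrier below 1/2.** For submodular profits with independent states and a value oracle, no polynomial-time policy beats $6\sqrt2-8$ (Theorem 2). On explicit independent cascade networks, which is the setting of [1], no such policy achieves $1/2-\varepsilon_0$ for an absolute constant $\varepsilon_0>0$ (Theorem 3).
- **A matching policy under rare deviations.** We cap the selection probabilities of double greedy and seed its output in random order. This achieves $6\sqrt2-8-2\delta$ on $\delta$-stable instances (Definition 2, Theorem 1). Thus the threshold is $1/2$ at $\delta=0$ but tends to $6\sqrt2-8$ as $\delta\downarrow0$. We also find the limiting threshold whenever the profit of $T$ is at least $\lambda$ times the optimum, for every fixed $\lambda<1$, including negative $\lambda$.
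- **An optimal guarantee for general networks.** On every independent cascade network with a spread oracle, random-order greedy achieves the best possible ratio in terms of the overlap between cascades (Theorem 4). This result needs neither stability nor a profitable target set.

## II. Preliminaries

We write $z^+=\max\{z,0\}$, $z^-=\max\{-z,0\}$, and $g(u\mid S)=g(S+u)-g(S)$. The random set $V(q)$ contains each element of $V$ independently with probability $q$.

| Notation | Description |
|---|---|
| $T$ | the target set |
| $\phi,\Phi$ | a fixed realization and a random realization |
| $f(S,\phi)$, $\rho(S)$ | the profit of $S$ under $\phi$, and its expectation |
| $\Delta(u\mid S,\phi)$ | the expected marginal profit of $u$ after observing $S$ |
| $\Lambda(\pi)$, $\mathrm{OPT}$ | the expected profit of policy $\pi$, and its maximum |

### A. Cascades and Independent States

In the *independent cascade* (IC) model [5], each edge of a directed network is live independently with a given probability. A realization $\phi$ specifies the live edges. The profit $f(S,\phi)$ is the number of nodes reachable from $S$, including $S$, minus $\sum_{u\in S}c(u)$, where $c\ge0$. Let $\sigma(S)$ be the expected number of reachable nodes. A *follower* of a node is a leaf whose only incoming edge comes from that node and has probability one.

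Seeding a target reveals the nodes it activates. Accordingly, $\Delta(u\mid S,\phi)$ is the expected spread of $u$ after deleting the nodes reached by $S$ in $\phi$, minus $c(u)$. A deleted target has spread zero. As in [1], a *spread oracle* returns expected spreads in such residual networks.

Our second model allows any submodular revenue.

**Definition 1 (Independent-State Instance).** Each target $u$ has an independent random state $\Phi_u$ with an explicitly given finite distribution. Seeding $u$ reveals $\Phi_u$. The profit is given by a value oracle and satisfies three conditions:

1. $f(\emptyset,\phi)=0$.
2. $f(S,\phi)$ depends on $\phi$ only through the states of $S$.
3. $f(\cdot,\phi)$ is submodular for every $\phi$.

Here $\Delta(u\mid S,\phi)$ is the average of $f(S+u,\phi)-f(S,\phi)$ over a fresh state of $u$. Bipartite IC networks, with edges from targets to customers, are examples.

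Designate a *default* state $0$ for each target, and put $p_u=\Pr[\Phi_u\ne0]$.

**Definition 2 (Stability).** Let $0\le\delta<1$. An independent-state instance is *$\delta$-stable* if $f=\sum_j f_j$, where:

1. Each $f_j$ satisfies the three conditions of Definition 1 and has a scope $T_j$ with $f_j(S,\phi)=f_j(S\cap T_j,\phi)$.
2. For every $u$, the set $N(u)=\{u\}\cup\bigcup_{j:u\in T_j}T_j$ satisfies $\sum_{w\in N(u)}p_w\le\delta$.

Any instance with $\sum_u p_u\le\delta$ is $\delta$-stable. The definition also permits many deviations across a large instance, and it does not bound their effect on the profit. Our policy knows the default states but does not need the decomposition.

### B. Adaptive Target Profit Maximization

A policy seeds targets one at a time, using its observations so far, and may stop at any point. Seeds cannot be withdrawn. If $A_u$ denotes the seeds chosen before $u$, then in both models

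$$\Lambda(\pi)=\mathbb E\sum_{u\text{ seeded}}\Delta(u\mid A_u,\Phi).\tag{1}$$

In both models, $\Delta(u\mid S,\phi)$ is nonincreasing in $S$. *Adaptive TPM* asks for a policy whose expected profit approximates $\mathrm{OPT}$, under the promise $\rho(T)\ge0$.

The policy ADG of [1] scans the targets in a given order. It seeds a target if its marginal profit is at least the expected gain from removing it from the targets not yet discarded. Theorem 1 of [1] states a ratio of $1/3$, which the following example contradicts.

**Example.** A hub has 199 followers. Target $u_1$ has an edge of probability one to the hub, and $u_2$ has an edge of probability $0.01$ to it. Targets $u_3$ and $u_4$ both surely activate the same two further nodes. The four costs are $200$, $0.99$, $2.01$ and $3$, so $\rho(T)=0$. Scanning in index order, ADG behaves as follows.

| Target | Marginal profit | Gain from removal | Action |
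|---|---|---|---|
| $u_1$ | $1$ | $1$ | seed |
| $u_2$ | $0.01$ | $-0.01$ | seed |
| $u_3$ | $0.99$ | $1.01$ | discard |
| $u_4$ | $0$ | $0$ | seed |

ADG earns $1.01$. Seeding $u_3$, then $u_2$, and then $u_1$ only if the hub is inactive earns $3.99$ in expectation. The ratio is below $0.254$.

The gap in [1] is in the proof of its Lemma 3, which treats the optimal policy's seed set as fixed once the current residual network is known. That set also depends on edges that have not been observed.

## III. Adaptive TPM under Rare Deviations

This section first restricts the selection probabilities of double greedy and then builds an adaptive policy on the result.

### A. Capped Double Greedy

Call a pair $\alpha,\beta>0$ *admissible* if $m=\alpha+\beta$ satisfies

$$(m+\beta)^2\le4\beta\qquad\text{and}\qquad m^2\le2\beta.\tag{2}$$

The first condition governs the choice of a set, and it implies $m\le2\sqrt\beta-\beta\le1$. The second will pay for using a random order.

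> **Algorithm 1: Capped Double Greedy**
>
> *Input:* a submodular function $h$ on subsets of $U$, with $h(\emptyset)=0$.
>
> 1. Set $X\gets\emptyset$ and $Y\gets U$.
> 2. For each $u\in U$:
>    - Set $a\gets h(u\mid X)$ and $D\gets a-h(u\mid Y-u)$.
>    - Choose $q\in[\beta,m]$ such that
>      $$(q-m)a+\beta(1-q)D\ge0,\qquad(q-\beta)a+(\beta-qm)D\ge0.\tag{3}$$
>    - Draw $\xi_u$ uniformly from $[0,1]$. If $\xi_u<q$, add $u$ to $X$. Otherwise remove $u$ from $Y$.
> 3. Return $S=X$.

**Lemma 1.** *For admissible $(\alpha,\beta)$, a value $q$ satisfying (3) always exists, and*
$$\mathbb E\,h(S)\ge\alpha\max_{O\subseteq U}h(O)+\beta h(U).$$
*Moreover, $S$ is contained in $R=\{u\in U:\xi_u<m\}$, which is distributed as $U(m)$.*

All lemmas are proved in the Appendix.

### B. Description of CAP

Let $f^0(S)$ be the profit of $S$ when all states are default. For a state $x\ne0$ of $u$ and a set $S\subseteq T-u$, let $f^{u,x}(S)$ be the profit of $S+u$ when $u$ has state $x$ and all other states are default. Put $\omega_{u,x}=\Pr[\Phi_u=x]/(1-p_u)$, and define

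$$h(S)=f^0(S)+\sum_{u\in S}\sum_{x\ne0}\omega_{u,x}f^{u,x}(\emptyset),$$

$$r_u(S)=\sum_{x\ne0}\omega_{u,x}\big(f^{u,x}(\emptyset)+f^0(S)-f^{u,x}(S)\big).$$

The function $h$ is submodular. It values each deviation as though it interfered with no other seed. The correction $r_u(S)$ measures the interference between a deviation of $u$ and the earlier seeds $S$. By submodularity, $r_u$ is nondecreasing, and $r_u(\emptyset)=0$. Expanding the definitions at the all-default realization $\mathbf0$ gives

$$\Delta(u\mid S,\mathbf0)=(1-p_u)\big(h(u\mid S)-r_u(S)\big).\tag{4}$$

> **Algorithm 2: CAP**
>
> 1. Using private randomness, put each target $u$ into a pool $U$ independently with probability $1-p_u$.
> 2. Run Algorithm 1 on $h$ and $U$ to obtain $S$.
> 3. Scan $S$ in uniformly random order. Seed a target, and observe its state, if its current expected marginal profit is positive.

The number of oracle calls is linear in the total number of states.

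### C. Approximation Guarantee

The next lemma bounds the adaptive optimum by a deterministic optimization problem. It also shows that $\rho(T)$ already accounts for the corrections $r_u$. Write
$$\bar r=\mathbb E\sum_{u\in U}r_u(U-u)\ge0.$$

**Lemma 2.** $\ \mathrm{OPT}\le\mathbb E\max_{O\subseteq U}h(O)\ $ *and* $\ \rho(T)\le\mathbb E\,h(U)-\bar r$.

On stable instances, the corrections grow at most linearly with the density of earlier seeds, up to a small error.

**Lemma 3.** *On a $\delta$-stable instance, every $q\in[0,1]$ satisfies*
$$\mathbb E\sum_{u\in U}r_u\big(U(q)-u\big)\le q\bar r+e_\delta,\qquad\text{where } e_\delta=\frac{\delta}{1-\delta}\big(\mathrm{OPT}+\rho(T)^-\big).$$

Let $\lambda_-=(1-\sqrt2)/2$ and $\lambda_+=1-1/\sqrt2$. Define the continuous function

$$\theta(\lambda)=\begin{cases}\dfrac1{2(1-\lambda)},&\lambda\le\lambda_-,\\[2mm](6\sqrt2-8)+(6-4\sqrt2)\lambda,&\lambda_-\le\lambda\le\lambda_+,\\[1mm]\dfrac1{2-\lambda},&\lambda_+\le\lambda<1.\end{cases}$$

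**Theorem 1.** *For every admissible pair and every $\delta$-stable independent-state instance,*
$$\Lambda(\mathrm{CAP})\ge(1-\delta)\big(\alpha\,\mathrm{OPT}+\beta\rho(T)\big)-\delta\big(\mathrm{OPT}+\rho(T)^-\big).\tag{5}$$
*If $\rho(T)\ge\lambda\,\mathrm{OPT}$ for a given $\lambda<1$, a suitable pair yields the ratio $\theta(\lambda)-(2+\lambda^-)\delta$. In particular, if $\rho(T)\ge0$, the ratio is at least $6\sqrt2-8-2\delta$.*

*Proof.* Generate the order from independent uniform times $t_u\in[0,1]$. Let $S_{<u}$ and $R_{<u}$ be the members of $S$ and $R$ that precede $u$.

The seeds chosen before $u$ lie in $S_{<u}$, so (1) gives
$$\Lambda(\mathrm{CAP})\ge\mathbb E\sum_{u\in S}\Delta(u\mid S_{<u},\Phi)^+.$$
The set $S$ and its order are independent of $\Phi$. If all states in $N(u)-u$ are default, the summand equals $\Delta(u\mid S_{<u},\mathbf0)^+$. Since $\prod_{w\in N(u)}(1-p_w)\ge1-\delta$, identity (4) yields
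$$\Lambda(\mathrm{CAP})\ge(1-\delta)\,\mathbb E\sum_{u\in S}\big(h(u\mid S_{<u})-r_u(S_{<u})\big)^+
\ge(1-\delta)\,\mathbb E\Big[h(S)-\sum_{u\in S}r_u(S_{<u})\Big].$$

Given $U$, the event $u\in R$ and $t_u=t$, the set $R_{<u}$ is distributed as $U(mt)-u$. Since $S\subseteq R$, Lemma 3 and (2) imply
$$\mathbb E\sum_{u\in S}r_u(S_{<u})\le\mathbb E\sum_{u\in R}r_u(R_{<u})\le m\int_0^1(mt\,\bar r+e_\delta)\,dt\le\beta\bar r+e_\delta.$$
Lemmas 1 and 2 give $\mathbb E\,h(S)\ge\alpha\,\mathrm{OPT}+\beta(\rho(T)+\bar r)$. Combining these bounds proves (5).

It remains to choose an admissible pair with $\alpha+\beta\lambda=\theta(\lambda)$.

- If $\beta=m^2/2$, then (2) holds for $m\le2\sqrt2-2$. For $\lambda\le\lambda_-$, take $m=1/(1-\lambda)$.
- If $\alpha=2s(1-s)$ and $\beta=s^2$, then (2) holds for $2-\sqrt2\le s<1$. Take $s=2-\sqrt2$ in the middle range, and $s=1/(2-\lambda)$ for $\lambda\ge\lambda_+$.

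The stated ratio now follows from (5) and $\theta(\lambda)\le1$. ∎

## IV. Hardness of Approximation

### A. Rationale

Each condition in (2) corresponds to an obstacle. The first reflects the difficulty of finding a hidden cut, and the second that of finding a good order. Either obstacle alone gives the ratio $1/2$ when $\rho(T)=0$.

The promise, however, concerns only the total profit of $T$. We can therefore make the ordering part unprofitable and cover its deficit with a surplus in the cut part. This lowers the combined ratio.

We use the following result of Guruswami et al. [7].

**Fact 1.** *Assume UGC [8]. For every $\gamma>0$, it is NP-hard to distinguish weighted digraphs in which some vertex ordering makes at least a $1-\gamma$ fraction of the weight point forward from those in which every ordering makes at most a $1/2+\gamma$ fraction point forward.*

A proof of UGC has recently been announced [9]. We keep the hypothesis explicit.

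### B. Description of the Gadgets

A policy may seed only some of the targets. We therefore need a version of Fact 1 that controls all ordered subsets. For a loopless multidigraph $H$ with $L$ arcs, put
$$d(S)=\frac1{2L}\sum_{u\in S}\big(\mathrm{indeg}(u)+\mathrm{outdeg}(u)\big).$$

**Lemma 4.** *Assume UGC. For every $\eta>0$, it is NP-hard to distinguish the following cases.*

- *Yes: some ordering of all vertices has at most $\eta L$ backward arcs.*
- *No: every ordering of every vertex set $S$ has at least $\big(d(S)^2/2-\eta\big)L$ backward arcs inside $S$.*

**Ordering gadget.** Given $H$ and rational parameters $\mu,Z,\eta>0$ with $\eta<1$, we build an IC network whose targets are the vertices $V_H$ of $H$. Let $W=\lceil Z|V_H|/(L\eta)\rceil$ and $p=Z/(LW)$.

- Each target $u$ has $\lceil\mu Z\rceil$ followers and an edge of probability $p$ to a private relay $u'$.
- Each arc $(u,v)$ of $H$ has a hub with $W-1$ followers. Both $u'$ and $v$ have edges of probability one to this hub.
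- The cost of $u$ is $c(u)=\sigma(\{u\})-\mu Z\,d(\{u\})$, which is nonnegative.

This network is also an independent-state instance. The state of $u$ is the status of its relay edge, with "not live" as the default. The total deviation probability is at most $\eta$.

Define the *overlap* of an IC instance by
$$\Gamma=\sum_{u\in T}\sigma(\{u\})-\sigma(T).$$

**Lemma 5.** *The ordering gadget has $\Gamma=Z$, $\rho(T)=(\mu-1)Z$ and $\mathrm{OPT}\le\mu Z$. In the Yes case, $\mathrm{OPT}\ge(\mu-\eta(\mu+1))Z$. In the No case, every policy has expected profit at most*
$$Z\Big(\max_{0\le x\le1}(\mu x-x^2/2)+\eta\Big).$$
*The upper bounds also hold for the gadget's contribution to a disjoint union of instances.*

**Cut gadget.** We add a linear term to the hard function of Feige, Mirrokni and Vondrák [4]. Split a set $B$ of $n$ deterministic targets into random equal halves $B_1,B_2$. For $S\subseteq B$, write $x_i=|S\cap B_i|/n$ and $x=x_1+x_2$. For $0<s\le1$ and $0<\eta<1/2$, define
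$$Q^\circ(S)=2sx-x^2,\qquad Q(S)=Q^\circ(S)+\big((|x_1-x_2|-\eta)^+\big)^2.$$

**Lemma 6.** *The function $Q$ is submodular, $Q(\emptyset)=0$, $Q(B)=2s-1$, and $s-\eta\le\max Q\le s$. Also $Q^\circ\le s^2$. For each fixed $S$, the probability that $Q(S)\ne Q^\circ(S)$ is at most $2e^{-\eta^2n}$.*

### C. Theoretical Analysis

All profits in our reductions are polynomially bounded. Hence the expected profit of a polynomial-time policy can be estimated to inverse-polynomial accuracy by simulation. On inputs that violate its promise, we stop the policy at its time bound. In our IC networks, each node's activation depends on at most one random edge, so a spread oracle can also be simulated.

**Theorem 2.** *Assume UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\lambda<1$, $\varepsilon>0$ and $0<\delta<1$. No randomized polynomial-time policy with a value oracle achieves the ratio $\theta(\lambda)+\varepsilon$ on all $\delta$-stable independent-state instances with $\rho(T)\ge\lambda\,\mathrm{OPT}$. This holds even with at most two states per target. In particular, under the promise $\rho(T)\ge0$, no such policy achieves $6\sqrt2-8+\varepsilon$.*

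*Proof.* Fix $\lambda'\in(\lambda,1)$ with $\theta(\lambda')<\theta(\lambda)+\varepsilon$. We take the disjoint union of a cut gadget, scaled by $w\ge0$, and an ordering gadget with $\mu\le1$ and $Z\ge0$. A gadget with scale zero is omitted. Put
$$v=ws+Z\mu,\qquad\tau=w(2s-1)+Z(\mu-1),\qquad a=ws^2+Z\mu^2/2.$$
We choose the parameters so that $v>0$, $\tau=\lambda'v$ and $a=\theta(\lambda')v$.

- If $\lambda'\le\lambda_-$, take $w=0$, $Z=1$ and $\mu=1/(1-\lambda')$.
- If $\lambda'\ge\lambda_+$, take $w=1$, $Z=0$ and $s=1/(2-\lambda')$.
- Otherwise take $s=2-\sqrt2$ and $\mu=2\sqrt2-2$. The two gadgets separately realize $\lambda_+$ and $\lambda_-$. Since $\theta$ is affine between these values, suitable $w,Z$ realize $\lambda'$.

For example, $w=Z=1$ in the last case gives $v=\sqrt2$, $\tau=0$ and $a=12-8\sqrt2$.

Perturb the parameters to rationals while keeping the strict inequalities
$$\tau>\lambda v,\qquad a<(\theta(\lambda)+\varepsilon)v.\tag{6}$$
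Choose $\eta\le\delta$ sufficiently small, take $H$ from Lemma 4, and let $n$ be twice the encoding length of $H$. The resulting instance is $\delta$-stable and has $\rho(T)=\tau$.

Suppose that a policy with the stated ratio exists. Run it with $Q^\circ$ in place of $Q$, and call its expected profit $\Lambda^\circ$.

In the No case, Lemmas 5 and 6 give $\Lambda^\circ\le a+Z\eta$.

In the Yes case, the instance containing $Q$ has $v-O(\eta)\le\mathrm{OPT}\le v$ for every partition. By (6) it satisfies the promise, so the policy earns at least $(\theta(\lambda)+\varepsilon)(v-O(\eta))$ on it. The run with $Q^\circ$ is independent of the partition. By Lemma 6 and a union bound, $Q$ and $Q^\circ$ agree on all its queries and on its final seed set, except with exponentially small probability. When they agree, the two runs coincide. Hence
$$\Lambda^\circ\ge(\theta(\lambda)+\varepsilon)(v-O(\eta))-o(1).$$

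By (6), the two cases differ by a positive constant when $\eta$ is small. Estimating $\Lambda^\circ$ distinguishes them, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

The cut gadget is not an IC network. To go below $1/2$ within the IC model, we replace it using the following consequence of the PCP theorem and derandomized graph products [10].

**Fact 2.** *There is a constant $b$ for which the following is NP-hard. Given a graph of maximum degree at most $b$ and a positive integer $K$, distinguish independence number at least $K$ from independence number at most $K/4$.*

**Theorem 3.** *Assume UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $\varepsilon_0>0$ such that no randomized polynomial-time policy achieves the ratio $1/2-\varepsilon_0$ on all explicit IC networks with $\rho(T)\ge0$, even with a spread oracle.*

*Proof.* Put $M=b(b+1)$ and $\eta=1/(128M^2)$. Reduce one 3SAT formula both to a digraph $H$ as in Lemma 4 and to a graph $(V,E)$ with threshold $K$ as in Fact 2. The independence number lies between $|V|/(b+1)$ and $|V|$. We may assume that $K$ does too, since otherwise the answer is immediate.

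Make each vertex of $V$ a target of cost 2. For each edge, add a node that both endpoints surely activate. Add one free target with $MK-|E|+|V|-1\ge0$ followers. Seeding all these targets except a set $J\subseteq V$ earns
$$MK+|J|-|E(J)|,$$
where $E(J)$ is the set of edges inside $J$. The maximum of $|J|-|E(J)|$ is the independence number, because deleting an endpoint of an internal edge never decreases this quantity.

Now add an ordering gadget with $\mu=1-1/(4M)$ and $Z=4M^2K$. Its full target set has expected profit $-MK$, so the union has $\rho(T)=0$. By Lemma 5, in the Yes case
$$\mathrm{OPT}\ge(\mu-2\eta)Z+(M+1)K=Z+\tfrac{15}{16}K.$$
In the No case,
$$\mathrm{OPT}\le(\mu^2/2+\eta)Z+(M+\tfrac14)K=\tfrac12Z+\tfrac{13}{32}K.$$
Let $\varepsilon_0=1/(32(4M^2+1))$. A policy with ratio $1/2-\varepsilon_0$ earns at least $\frac12Z+\frac{14}{32}K$ in the Yes case. Estimating its profit therefore decides the formula. ∎

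## V. General Networks with Bounded Overlap

We now drop both stability and the promise on $\rho(T)$. When an IC instance is measured by its overlap $\Gamma$, the ordering gadget turns out to be the worst case.

### A. Description of ROG

*Random-order greedy* (ROG) scans all of $T$ in uniformly random order. It seeds a target exactly when its current expected marginal profit is positive. It makes one spread query per target.

### B. Theoretical Analysis of ROG

Define
$$P(t)=\sum_{u\in T}\mathbb E\,\Delta\big(u\mid T(t)-u,\Phi\big)^+.$$

**Lemma 7.** *On every IC network, $P(t)\ge\mathrm{OPT}-t\Gamma$ for $0\le t<1$.*

For $\kappa>0$, let
$$\chi(\kappa)=\max_{0\le x\le1}\Big(x-\frac{\kappa x^2}{2}\Big)=\begin{cases}1-\kappa/2,&\kappa\le1,\\1/(2\kappa),&\kappa\ge1.\end{cases}$$

**Theorem 4.** *Fix $\kappa>0$. With a spread oracle, ROG achieves the ratio $\chi(\kappa)$ on every IC network with $\Gamma\le\kappa\,\mathrm{OPT}$. Assuming UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no randomized polynomial-time policy achieves $\chi(\kappa)+\varepsilon$ on all these networks for any fixed $\varepsilon>0$, even with a spread oracle.*

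*Proof.* Generate the order from independent uniform times. Given that $u$ has time $t$, the earlier targets are distributed as $T(t)-u$, and they include all earlier seeds. By (1) and Lemma 7, for every $x\in[0,1]$,
$$\Lambda(\mathrm{ROG})\ge\int_0^1P(t)\,dt\ge\int_0^x(\mathrm{OPT}-t\Gamma)\,dt=x\,\mathrm{OPT}-\frac{x^2}{2}\Gamma.$$
Optimizing $x$ proves the guarantee.

For the hardness, take an ordering gadget with $Z=1$ and a rational $\mu>1/\kappa$ such that $\chi(1/\mu)<\chi(\kappa)+\varepsilon$. For small $\eta$, Yes instances satisfy $\Gamma\le\kappa\,\mathrm{OPT}$. The assumed policy then earns at least $(\chi(\kappa)+\varepsilon)(\mu-O(\eta))$. On No instances it earns at most $\mu\chi(1/\mu)+\eta$. Simulation distinguishes the two cases. ∎

**Remark.** If ROG uses estimated marginals, as in the noise model of [1], a wrong decision costs at most the absolute estimation error. The earlier seeds are still among the earlier targets. The guarantee therefore loses at most the expected sum of these errors.

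## VI. Related Work

**Submodular Maximization.** Feige et al. [4] proved the $1/2$ oracle barrier, and our cut gadget is their construction with a linear term added. Buchbinder et al. [2] matched the barrier with randomized double greedy. Reweighted forms of their potential, which trade the optimum against the value of the ground set, appear in work of Bodek and Feldman [11], Qi [12], and Buchbinder and Feldman [13]. Lemma 1 uses this kind of potential. What we need in addition is the cap on the selection probabilities, which controls the cost of a random order.

**Adaptive Optimization.** Golovin and Krause [6] introduced adaptive submodularity, and the first step in the proof of Lemma 7 is their policy-concatenation argument. For nonnegative nonmonotone objectives, Gotovos et al. [14] and Tang [15] obtain $1/e$ under a cardinality constraint. Nonnegativity is a stronger assumption than $\rho(T)\ge0$. Recent work on adaptivity gaps for influence maximization [16] compares adaptive and static optima, whereas we ask how much of the adaptive optimum an efficient policy can obtain. Our reductions start from the hardness of maximum acyclic subgraph [7].

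**Profit Maximization.** Tang et al. [3] applied double greedy to nonadaptive profit maximization under a promise on the ground set. Huang et al. [1] defined the adaptive problem studied here. Harshaw et al. [17] give guarantees that weight revenue and cost differently. Their unconstrained algorithm, like ROG, tests randomly chosen elements for a positive gain, which in their case is distorted.

## VII. Conclusion

Under UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the ratio $1/2$ of nonadaptive profit maximization is unattainable against the adaptive optimum, even on explicit IC networks. For submodular profits with independent states, the threshold tends to exactly $6\sqrt2-8$ as deviations become rare. For general IC networks, random-order greedy is optimal as a function of the overlap.

Two questions are not settled here. Theorem 2 bounds all independent-state instances, but our matching policy requires stability. We also do not determine the exact threshold for explicit IC networks under the promise $\rho(T)\ge0$ alone.

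## Appendix: Proofs of Lemmas

**Proof of Lemma 1.** Submodularity gives $D\ge0$. For $y\in[0,1]$, weight the two expressions in (3) by $y$ and $1-y$. Their weighted sum is
$$(q-\beta-\alpha y)a+\big(\beta(1-q)-\alpha q(1-y)\big)D.$$
At $q=\beta+\alpha y\in[\beta,m]$, this equals $(q^2-(m+\beta)q+\beta)D$, which is nonnegative by (2). The weighted sum is affine in each of $q$ and $y$. By the minimax theorem, a single $q\in[\beta,m]$ works for all $y$, and so satisfies (3).

Fix $O\subseteq U$ and consider
$$\Psi=(1-m)h(X)+\alpha h\big((O\cup X)\cap Y\big)+\beta h(Y).$$
When $u$ is processed, the first and last terms gain $(1-m)qa+\beta(1-q)(D-a)$ in expectation.

If $u\in O$, the middle set changes only when $u$ is removed, and its value then falls by at most $a$. The expected change in $\Psi$ is at least the first expression in (3). If $u\notin O$, the middle set changes only when $u$ is added, and its value then falls by at most $D-a$. The expected change is at least the second expression.

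Thus $\mathbb E\Psi$ never decreases. Initially $\Psi=\alpha h(O)+\beta h(U)$, and finally $\Psi=h(S)$. The containment $S\subseteq R$ follows from $q\le m$. ∎

**Proof of Lemma 2.** Both claims depend only on the distribution of $U$, so in this proof we take $U=\{u:\Phi_u=0\}$. If a random variable $Y$ is independent of $\Phi_u$, then
$$\mathbb E[\mathbf1\{\Phi_u=x\}Y]=\omega_{u,x}\,\mathbb E[\mathbf1\{u\in U\}Y].\tag{7}$$

Let $O$ be the seed set of an optimal policy. The event $u\in O$ is independent of $\Phi_u$, because that state is revealed only after $u$ is seeded. By submodularity,
$$f(O,\Phi)\le f^0(O\cap U)+\sum_{u\in O\setminus U}f^{u,\Phi_u}(\emptyset).$$
By (7), the expectation of the right side is $\mathbb E\,h(O\cap U)$. This proves the first claim.

Submodularity also gives
$$f(T,\Phi)\le f^0(U)+\sum_{u\notin U}\big(f^{u,\Phi_u}(U-u)-f^0(U-u)\big).$$
The set $U-u$ is independent of $\Phi_u$. By (7), the expectation of the right side is
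$$\mathbb E\Big[f^0(U)+\sum_{u\in U}\sum_{x\ne0}\omega_{u,x}\big(f^{u,x}(U-u)-f^0(U-u)\big)\Big]=\mathbb E\,h(U)-\bar r.\qquad∎$$

**Proof of Lemma 3.** For a set function $g$ and a fixed set $V$, define
$$C(g,V)=\mathbb E\,g(V(q))-q\,g(V)-(1-q)g(\emptyset).$$
This is linear in $g$, vanishes on constant functions, and is zero for $V=\emptyset$. If $g$ is submodular and $w\notin V$, then
$$C(g,V+w)-C(g,V)=q\,\mathbb E\big[g(w\mid V(q))-g(w\mid V)\big]\ge0.$$
So for submodular $g$, the quantity $C(g,V)$ is nonnegative and nondecreasing in $V$.

Terms $f_j$ with $u\notin T_j$ contribute nothing to $r_u$. Each remaining function $f_j^{u,x}$ is submodular and enters $r_u$ with a negative sign. Therefore
$$C(r_u,U-u)\le\frac{p_u}{1-p_u}\sum_{j:u\in T_j}C(f_j^0,T).$$
Sum over $u\in U$ and take expectations. Since $\Pr[u\in U]=1-p_u$ and $\sum_{u\in T_j}p_u\le\delta$, we obtain
$$\mathbb E\sum_{u\in U}r_u(U(q)-u)-q\bar r\le\delta\sum_jC(f_j^0,T).$$

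For each $j$, all states in $T_j$ are default with probability at least $1-\delta$. In every other realization, $C(f_j(\cdot,\Phi),T)\ge0$. Hence
$$(1-\delta)\sum_jC(f_j^0,T)\le C(\rho,T)=\mathbb E\,\rho(T(q))-q\rho(T)\le\mathrm{OPT}+\rho(T)^-.\qquad∎$$

**Proof of Lemma 4.** Start with a loopless instance of Fact 1 of total weight one, with $\gamma\le\min\{\eta,1\}/26$. Whenever we identify the answer directly, we output a fixed instance: a single arc for Yes, or a large complete bidirected graph for No.

*Step 1: balancing.* Let $\iota=\sum_u(\mathrm{out}(u)-\mathrm{in}(u))^+$, using weighted degrees. Place the vertices of positive imbalance first. Within each of the two parts, use the better of an arbitrary order and its reverse. This ordering has forward weight at least $(1+\iota)/2$, so if $\iota>2\gamma$, the answer is Yes.

Otherwise add arcs of total weight $\iota$ to balance all degrees, and renormalize. The weights now define a stationary Markov chain $X_0,X_1,X_2$ with stationary distribution $\nu$ and $X_0\ne X_1$. In the Yes case, some ordering makes each step backward with probability at most $3\gamma$. In the No case, the forward and backward probabilities differ by at most $4\gamma$ in every ordering.

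*Step 2: two labelings.* For real labelings $g,g'$ of the vertices, put
$$A(g,g')=\mathbb E\operatorname{sgn}\big(g'(X_1)-g(X_0)\big).$$
In the No case, $|A(g,g)|\le4\gamma$ for every $g$. To see this, break ties once by a fixed order and once by its reverse, and average.

Now let each vertex independently use its label from $g$ or from $g'$, with equal probability. Since $X_0\ne X_1$, the average of $A(g,g)$, $A(g,g')$, $A(g',g)$ and $A(g',g')$ has absolute value at most $4\gamma$. Thus
$$|A(g,g')+A(g',g)|\le24\gamma.\tag{8}$$

*Step 3: ordered subsets.* Still in the No case, fix an ordered set $S$. Let $\mathcal B$ consist of the pairs $(u,v)\in S^2$ in which $v$ precedes or equals $u$. Define $g$ to be the rank on $S$, starting from 1, and zero elsewhere. Define $\ell$ to be the rank minus $1/2$ on $S$, and $|S|+1/2$ elsewhere. Then $\ell(v)\ne g(u)$ always, and $\ell(v)<g(u)$ exactly when $(u,v)\in\mathcal B$.

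Independently of the chain, draw a random successor $z^*$ of each vertex $z$, and put $g'(z)=\ell(z^*)$. Let $Y,Y'$ be conditionally independent successors of $X_0$. Averaging over $g'$ gives
$$\mathbb E\,A(g,g')=1-2\Pr[(X_0,X_2)\in\mathcal B],\qquad\mathbb E\,A(g',g)=2\Pr[(Y,Y')\in\mathcal B]-1.$$
By symmetry and Jensen's inequality,
$$\Pr[(Y,Y')\in\mathcal B]\ge\tfrac12\,\mathbb E\big[\Pr[Y\in S\mid X_0]^2\big]\ge\tfrac12\nu(S)^2.$$
Together with (8), this shows
$$\Pr[(X_0,X_2)\in\mathcal B]\ge\tfrac12\nu(S)^2-12\gamma.\tag{9}$$

*Step 4: the output.* In the Yes case, $X_2$ precedes or equals $X_0$ in the good ordering with probability at most $6\gamma$. So if $\Pr[X_0=X_2]>6\gamma$, the answer is No.

Otherwise condition the distribution of $(X_0,X_2)$ on $X_0\ne X_2$, and round it to the uniform distribution on a multiset of polynomially many arcs. These two operations can be done within total variation distance $7\gamma$. Let $H$ consist of the resulting arcs.

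In the Yes case, the backward fraction in $H$ is at most $13\gamma$. In the No case, $|d(S)-\nu(S)|\le7\gamma$, so (9) gives a backward fraction of at least $d(S)^2/2-26\gamma$. ∎

**Proof of Lemma 5.** Only hubs and their followers can be reached from two targets. Each such group has $W$ nodes and is reached twice with probability $p$. Hence $\Gamma=LpW=Z$. The singleton profits sum to $\mu Z$, so $\rho(T)=(\mu-1)Z$.

When $u$ is seeded, let $b_u$ count the arcs $(u,v)$ of $H$ for which $v$ was seeded earlier. Each such arc lowers the expected marginal spread of $u$ by $pW=Z/L$. Therefore
$$\Delta(u\mid A_u,\Phi)\le Z\big(\mu\,d(\{u\})-b_u/L\big),\tag{10}$$
with equality if no earlier seed activated its relay.

For any run with final seed set $S$, the sum of the $b_u$ is the number of backward arcs in the seeding order. The right sides of (10) therefore sum to at most $\mu Z$. In the No case they sum to at most $Z(\mu d(S)-d(S)^2/2+\eta)$. Both bounds hold for every run, so (1) proves the upper bounds, also within a disjoint union.

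In the Yes case, seed the targets in the good order and stop as soon as a relay is activated. Each target is seeded with probability at least $1-\eta$, and (10) is an equality whenever it is. The expected profit is at least $Z((1-\eta)\mu-\eta)$. ∎

**Proof of Lemma 6.** Every mixed second difference of $Q^\circ$ equals $-2/n^2$. The function $z\mapsto((|z|-\eta)^+)^2$ has a 2-Lipschitz derivative, so it changes such a difference by at most $2/n^2$. Hence $Q$ is submodular.

Direct evaluation gives the values at $\emptyset$ and $B$, the bound $Q^\circ\le s^2$, and $Q(B_1)=s-\eta+\eta^2$. Moreover,
$$Q(S)\le2s(x_1+x_2)-4x_1x_2.$$
The right side is affine in each variable, so its maximum on $[0,1/2]^2$ is attained at a corner and equals $s$.

Finally, $Q(S)\ne Q^\circ(S)$ requires $|S\cap B_1|$ to differ from its mean by more than $\eta n/2$. Hoeffding's inequality for $n/2$ draws without replacement [18] bounds this probability by $2e^{-\eta^2n}$. ∎

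**Proof of Lemma 7.** Let $O$ be the seed set of an optimal policy, and draw $R=T(t)$ independently. First seed $R$, and then replay the optimal policy on the same realization, skipping targets in $R$. Throughout, reveal all edges leaving active nodes. This information determines the optimal policy's own observations and leaves the edges between inactive nodes independent.

Each additional seed $u$ has conditional expected gain at most $\Delta(u\mid R,\Phi)^+$. Thus
$$\mathbb E\big[f(O\cup R,\Phi)-f(R,\Phi)\big]\le\mathbb E\sum_{u\notin R}\Delta(u\mid R,\Phi)^+=(1-t)P(t).$$

Now fix $\phi$ and $O$, and let $k_v$ be the number of targets that reach node $v$ in $\phi$. Averaging over $R$ and using Bernoulli's inequality gives
$$\begin{aligned}
\mathbb E_R\big[f(O\cup R,\phi)-f(R,\phi)\big]
&=\sum_{v\text{ reached by }O}(1-t)^{k_v}-(1-t)\sum_{u\in O}c(u)\\
&\ge(1-t)\Big(f(O,\phi)-t\sum_v(k_v-1)^+\Big).
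\end{aligned}$$
The expectation of $\sum_v(k_v-1)^+$ is $\Gamma$. Taking expectations and dividing by $1-t$ proves the lemma. ∎
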